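# The Price of Decentralization in Multiplayer Bandits with Few Spare Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiplayer bandits with $K$ arms and $K-k$ labeled players who have independent private randomness. For $1\le k\le K/4$, every strategy has expected regret at least

$$c\min\Big\{kT,\ \Big(\frac{k^2KT}{\log(2KT)}\Big)^{1/3},\ K\Big\}$$

on some instance with i.i.d. rewards. This holds even if collisions are observed and used to communicate. With one spare arm ($k=1$), a centralized learner has regret $O(\sqrt{T\log K})$, so decentralization costs a polynomial factor when $T=K^\tau$ and $0<\tau<2$.

We complement this with two upper bounds for one spare arm and strictly positive rewards, which make collisions observable. Against an oblivious adversary, regret $\tilde O(\sqrt T+K)$ is attainable, so the threshold $T\approx K^2$ is sharp for such rewards. For i.i.d. rewards, the minimax regret is $\tilde\Theta(\min\{T,\sqrt T+(KT)^{1/3}\})$.

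## 1 Introduction

Several players repeatedly choose among common arms, and those who choose the same arm receive nothing. Gan [Gan26] showed that they can achieve regret $\tilde O(K^{5/2}\sqrt T)$ against an oblivious adversary, with neither collision information nor shared randomness. The exponent of $T$ is that of a centralized learner. We ask whether the whole bound can be lowered to the centralized rate.

It cannot. The obstruction appears when almost every arm has a player, so that the task is to decide which few arms to leave empty.

### 1.1 Model and results

We use the model of [Gan26]. There are $m$ labeled players and $K=m+k\ge4$ arms. The players know $m,K,T$ and share a clock. An oblivious adversary fixes rewards $r_t(a)\in[0,1]$. Player $i$ chooses $A_{i,t}\in[K]$ and observes

$$Y_{i,t}=r_t(A_{i,t})\,\mathbf 1\{A_{j,t}\ne A_{i,t}\text{ for all }j\ne i\}.$$

The players have independent random tapes. They may also use any fixed table, which the adversary knows. The regret is

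$$R_T(r)=\max_{|S|=m}\sum_{t\le T}\sum_{a\in S}r_t(a)-\mathbb E\sum_{t\le T}\sum_iY_{i,t}.$$

Let $R^*$ be the minimax regret, and let $R^+$ be the minimax regret for rewards in $(0,1]$. For such rewards, a player observes zero exactly when it collides. Let $R^{\rm iid}$ be the minimax value of $\mathbb ER_T(r)$ when all rewards are independent and each arm has a fixed law on $(0,1]$. Then

$$R^{\rm iid}\le R^+\le R^*.$$

Put $\Lambda=\log(2KT)$. The letters $c,C$ denote positive universal constants that may vary, and $\tilde O,\tilde\Theta$ hide fixed powers of $\Lambda$.

**Theorem 1 (Lower bound).** *For $1\le k\le K/4$ and every $T\ge1$,*

$$R^{\rm iid}\ge c\min\{kT,\ (k^2KT/\Lambda)^{1/3},\ K\}.$$

*Rewards in $\{1/2,1\}$ suffice.*

**Theorem 2 (Positive adversarial rewards).** *For $k=1$, $R^+=\tilde O(\sqrt T+K)$.*

**Theorem 3 (Positive i.i.d. rewards).** *For $k=1$, $R^{\rm iid}=\tilde\Theta(\min\{T,\sqrt T+(KT)^{1/3}\})$.*

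**Comparison with previous bounds.** Let $k=1$. A centralized learner chooses the empty arm and observes all the others. This is the loopless-clique problem, whose regret is $O(\sqrt{T\log K})$ for all $K,T$ [ACDK15]. Up to logarithms, the rates are as follows.

| Horizon | Centralized | $R^{\rm iid}$ | $R^+$ |
|---|---|---|---|
| $T\le\sqrt K$ | $\sqrt T$ | $T$ | $T$ |
| $\sqrt K\le T\le K^2$ | $\sqrt T$ | $(KT)^{1/3}$ | between $(KT)^{1/3}$ and $\min\{T,K\}$ |
| $T\ge K^2$ | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |

Thus no improvement of Gan's theorem reaches the centralized rate at $T=K^\tau$ with $0<\tau<2$. At $T=K$, regret of order $T^{2/3}/\log^{1/3}T$ is unavoidable. For $T\ge K^2$ and positive rewards, the factor $K^{5/2}$ can be replaced by logarithms.

We do not determine $R^+$ in the middle row. We also do not extend Theorem 2 to zero rewards, or Theorem 1 to players with a secret common seed.

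### 1.2 Why a spare arm is hard to use

A player who notices a poor arm would like to report it. It cannot tell whether its discovery is unique or whether thousands of others are about to report similar arms. In the second case the reports cost more than they gain. We show that a strategy with regret $R$ therefore lets only $O(R)$ players depart from fixed paths.

In $T$ rounds, each of these players can test about $\epsilon^2T$ arms for a deficit of size $\epsilon$. So either $R\epsilon^2T$ is of order $K$, or a poor arm is missed at cost $\epsilon T$. Balancing the two gives $(KT)^{1/3}$.

The adversarial strategy keeps the empty arm inside a pool of polylogarithmic size. Players compare arms by swapping places, which costs nothing. An arm that repeatedly beats random samples of the others is promoted toward the pool. A doubling argument limits the total number of promotions to $O(K)$.

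### 1.3 Organization

Section 2 discusses earlier work. Section 3 shows that most players follow predictable paths. Section 4 bounds what the team learns about one arm, and Section 5 proves Theorem 1. Sections 6 and 7 prove Theorem 2, and Section 8 proves Theorem 3.

## 2 Related work

**Stochastic rewards.** Early lower bounds suggested that decentralization multiplies regret by the number of players [LZ10]. Boursier and Perchet [BP19] circumvented them by communicating through collisions, and Wang et al. [WPA+20] attained the centralized asymptotic constant. These algorithms pay an additive communication cost polynomial in $m$ and $K$. Theorem 1 shows that some polynomial cost is necessary.

Lower bounds are known when communication is excluded [BB20, LS22], and when messages are counted in models without collisions [WHCW20]. Our continuity step is in the spirit of the former. We know of no earlier published polynomial minimax separation for oblivious rewards and unrestricted communication through collisions.

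**Adversarial rewards.** Bubeck, Li, Peres, and Sellke [BLPS20] proved square-root regret for two players with collision information, and linear regret against adaptive adversaries. Their lower bound uses the fact that independently randomizing players collide. Lemma 4 is a many-player version of that observation for entire paths. The arXiv version of [Gan26] gives $\tilde O(m^{3/2}\sqrt{KT})$, which is again $\tilde O(K^{5/2}\sqrt T)$ in our regime. For $k<K/2$ and large $T$, the centralized rate is $\Theta(k\sqrt{T\log(K/k)})$ [ZLW19].

**Tools.** Our promotions are an online form of Clarkson's reweighting [Cla95], counted by the exchangeability argument of Gärtner and Welzl [GW01]. Gains from switching among a few sampled experts were used in memory-bounded learning by Peng and Zhang [PZ23] and by Peng and Rubinstein [PR23]. We remove shared randomness by Newman's argument [New91], as do [BLPS20, Gan26].

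## 3 Predictable paths

For $\mu\in[0,1/2]^K$, the *environment* $\mu$ has independent rewards, with $r_t(a)=1/2$ with probability $1/2+\mu_a$ and $r_t(a)=1$ otherwise. Arm $a$ has mean $3/4-\mu_a/2$. In Sections 3–5, fix a strategy and let $R$ be the supremum of its expected regret over these environments.

A *cell* is a pair $(t,a)$, and a *path* contains one cell for each round. Suppose that $|Z|=k$ and $\mu_z\ge\mu_a+\Delta$ for all $z\in Z$ and $a\notin Z$, where $\Delta\ge0$. Define three counts:

- $\mathsf C$ counts plays that end in a collision;
- $\mathsf V$ counts collision-free plays of arms in $Z$;
- $\mathsf U$ counts cells $(t,a)$ with $a\notin Z$ that do not hold exactly one player.

Counting players gives $\mathsf U=\mathsf C+\mathsf V$. Let $\alpha\ge1/2$ be the least mean outside $Z$. The expected regret against $[K]\setminus Z$ is at least $\alpha\mathbb E\mathsf U-(\alpha-\Delta/2)\mathbb E\mathsf V$. Hence

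$$\mathbb E\mathsf C+\Delta\,\mathbb E\mathsf V\le2R.\tag{1}$$

Taking $\Delta=0$ gives $\mathbb E\mathsf C\le2R$ in every environment.

At most one player observes each reward. We may therefore give every player an independent copy of the reward matrix without changing the law of the actions. The *solo path* $g_i$ is the path that player $i$ follows, with its own tape and matrix, when all other players are removed.

Let $\mathcal E_{-i}$ be the execution with player $i$ removed. It is independent of $g_i$. By induction on time, the true actions agree with $(g_i,\mathcal E_{-i})$ up to and including the first round in which these two share a cell. In particular, $i$ ever collides if and only if $g_i$ meets $\mathcal E_{-i}$.

Put $\phi_i(\mu)=1-\max_\sigma\Pr_\mu(g_i=\sigma)$.

**Lemma 4 (Predictability).** *For every $\mu\in[0,1/4]^K$, $\sum_i\phi_i(\mu)\le54R$.*

*Proof.* Fix any $k$-set $Z$, and obtain $\nu$ from $\mu$ by raising the coordinates in $Z$ to $1/2$. We first work under $\nu$, where (1) with $\Delta=1/4$ gives $\mathbb E\mathsf C\le2R$ and $\mathbb E\mathsf U\le8R$.

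Call a path *safe for $i$* if it avoids $Z$ and meets $\mathcal E_{-i}$ with probability at most $1/4$. A player whose solo path visits $Z$ contributes to $\mathsf C+\mathsf V$. By Markov's inequality, $g_i$ violates the second condition with probability at most $4\Pr(i\text{ collides})$. Thus

$$\sum_i\Pr(g_i\text{ unsafe})\le\mathbb E\mathsf U+4\mathbb E\mathsf C\le16R.\tag{2}$$

A cell $e$ holds at most one player who never collides. Therefore

$$\sum_i\Pr(g_i\text{ safe},\,e\in g_i)\le4/3.\tag{3}$$

Let $u(e)$ be the probability that $e$ is empty in the true execution. Suppose that $e$ lies on a path $\sigma$ that is safe for $i$. Condition on $g_i=\sigma'$, where $\sigma'$ is safe and avoids $e$. With probability at least $1/2$, neither path meets $\mathcal E_{-i}$. The true execution is then $\mathcal E_{-i}$ together with $\sigma'$, and it leaves $e$ empty. Consequently,

$$\Pr(g_i\text{ safe},\,e\notin g_i)\le2u(e).\tag{4}$$

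Let $g_i'$ be an independent copy of $g_i$. If they differ, some cell of $g_i'$ is not on $g_i$. Summing over cells outside $Z$ and using (3) and (4),

$$\sum_i\Pr(g_i\ne g_i',\text{ both safe})\le\frac83\sum_eu(e)\le\frac83\mathbb E\mathsf U\le22R.\tag{5}$$

A path that avoids $Z$ has the same probability under $\mu$ and $\nu$. So (2) and (5) also hold under $\mu$, with the same safe paths. They give $\sum_i\Pr_\mu(g_i\ne g_i')\le54R$. Finally, $\Pr_\mu(g_i=g_i')\le\max_\sigma\Pr_\mu(g_i=\sigma)$. $\square$

## 4 Detecting one poor arm

Fix $0<\epsilon\le1/4$ and a set $H$ of $k-1$ arms. Let $\mu=\epsilon\mathbf 1_H$, and write $\mathbf e_b$ for the unit vector of arm $b$. Let $\sigma_i$ be a most likely solo path under $\mu$. Define

$$D_i=\{g_i\ne\sigma_i\},\qquad f_i(\nu)=\Pr_\nu(D_i),\qquad f_i=f_i(\mu).$$

Lemma 4 gives $\sum_if_i\le54R$.

Let $y_i$ consist of the tape of $i$ and its $T$ rewards along $\sigma_i$. It determines whether $D_i$ occurs. If $\sigma_i$ visits arm $b$ exactly $n_i(b)$ times, put

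$$w_i(b)=100\Lambda\epsilon^2n_i(b),\qquad M=1+100\Lambda\epsilon^2T,\qquad\delta=(KT)^{-8}.$$

Write $w_i(S)=\sum_{b\in S}w_i(b)$, so that $w_i(S)\le M$.

Suppose that the coordinates in a set $S$ are raised from zero to values at most $\epsilon$. Let $\xi$ be the resulting likelihood ratio of $y_i$, and let $w=w_i(S)$. Then $\log\xi$ has one independent term for each visit to $S$. Each term has range at most $5\epsilon$, and its mean under either law is at most $4\epsilon^2$ in absolute value. The KL divergence is thus at most $w$. Under either law, Hoeffding's inequality gives

$$\Pr(|\log\xi|>w+\sqrt w)\le\delta.\tag{6}$$

### 4.1 Few arms can provoke a report

For $b\notin H$, set

$$F_b(u)=\sum_{i:\,w_i(b)>1}f_i(\mu+u\mathbf e_b).$$

Call $b$ *quiet* if $F_b(u)\le1/2$ for all $u\in[0,\epsilon]$.

**Lemma 5 (Quiet arms).** *All but $CMR$ arms outside $H$ are quiet.*

*Proof.* We have $\sum_bF_b(0)\le M\sum_if_i$, so at most $108MR$ arms have $F_b(0)>1/2$. Let $B$ contain the other arms that are not quiet. Each $F_b$ is a polynomial, so for $b\in B$ there is $u_b\in[0,\epsilon]$ with $F_b(u_b)=1/2$.

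Put each arm of $B$ into a set $S$ independently with probability $1/(2M)$. Let $\mu^S=\mu+\sum_{b\in S}u_b\mathbf e_b$. For $b\in B$ and a player $i$ with $w_i(b)>1$, consider the event

$$\{b\in S,\ w_i(S\setminus\{b\})\le1\}.$$

By Markov's inequality, it has probability at least $1/(4M)$. For fixed $i$, these events are disjoint.

On this event, apply (6) to the change from $\mu+u_b\mathbf e_b$ to $\mu^S$. With $f=f_i(\mu+u_b\mathbf e_b)\le1/2$, we obtain

$$f_i(\mu^S)\ge e^{-2}(f-\delta),\qquad1-f_i(\mu^S)\ge e^{-2}(1-f-\delta).$$

Since $\phi_i(\nu)\ge\min\{f_i(\nu),1-f_i(\nu)\}$, it follows that $\phi_i(\mu^S)\ge e^{-2}(f-\delta)$. Averaging Lemma 4 over $S$ gives

$$54R\ge\frac{e^{-2}}{4M}\,|B|\Big(\frac12-K\delta\Big)\ge\frac{|B|}{16e^2M}.\qquad\square$$

### 4.2 Information about a quiet arm

Let $P$ and $P_b$ be the laws of all players' actions under $\mu$ and $\mu+\epsilon\mathbf e_b$.

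**Lemma 6 (Information bound).** $\displaystyle\sum_{b\text{ quiet}}{\rm KL}(P\|P_b)\le C(MR+K)$.

*Proof.* We reveal enough data to determine the actions. First reveal which events $D_i$ occur. For each one that does, reveal $y_i$ and call player $i$ *open*. Then run through the rounds. A player who is not open follows $\sigma_i$. When it first collides, reveal $y_i$ and open it. When an open player plays a cell outside $\sigma_i$, reveal its reward there.

Each step is determined by earlier revelations. By data processing and the chain rule, it suffices to bound the divergence contributed by each kind of step.

*The first stage.* Fix $i$ and a quiet arm $b$. Write $w=w_i(b)$, $f=f_i$, and $f'=f_i(\mu+\epsilon\mathbf e_b)$, and let $\xi$ be the likelihood ratio of $y_i$. With $\psi(x)=x-1-\log x\ge0$, the contribution of player $i$ is

$$\kappa_i(b)=\mathbb E_\mu[\psi(\xi);D_i]+(1-f)\,\psi\Big(\frac{1-f'}{1-f}\Big).$$

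Since $\xi\ge2^{-T}$, we have $\psi(\xi)\le\xi+T$. The exceptional event of (6) therefore adds at most $2T\delta$ to the first term. There are three cases.

1. If $f>1/2$, data processing gives $\kappa_i(b)\le w\le2fw$.
2. Suppose $f\le1/2$ and $w\le1$. Outside the exceptional event, $\psi(\xi)\le Cw$, $|\xi-1|\le C\sqrt w$, and $\xi\ge e^{-2}$. Hence $|f'-f|\le Cf\sqrt w+2\delta$ and $(1-f')/(1-f)\ge1/10$. As $\psi(x)\le C(x-1)^2$ for $x\ge1/10$, we get $\kappa_i(b)\le C(fw+T\delta)$.
3. Suppose $w>1$. Then $f,f'\le1/2$, because $b$ is quiet. Outside the exceptional event, $\psi(\xi)\le\xi+2w$. The first term is at most $f'+2fw+2T\delta$, and the second is at most $C(f+f')$.

Summing over players gives

$$\sum_i\kappa_i(b)\le C\sum_if_iw_i(b)+CF_b(\epsilon)+CKT\delta.$$

The sum of this over quiet arms is at most $C(MR+K)$.

*Later openings.* When $i$ is opened by a collision, the earlier data depend on $y_i$ only through the failure of $D_i$. The conditional divergence is therefore at most $w_i(b)/(1-f_i)$. Let $\theta_i=\Pr_\mu(i\text{ collides})$. Such an opening has probability at most $\min\{\theta_i,1-f_i\}$, so it contributes at most $2w_i(b)(\theta_i+f_i)$. Since $\sum_i\theta_i\le2R$, the total over $i$ and $b$ is at most $CMR$.

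*Cells outside the paths.* A revealed reward on arm $b$ contributes at most $4\epsilon^2$, and only to the divergence for $b$. The expected number of open players is at most $56R$, and each reveals at most $T$ such rewards. The total is again at most $CMR$. $\square$

## 5 Proof of the lower bound

*Proof of Theorem 1.* Fix $\epsilon\in(0,1/4]$. Suppose that $MR\le c_0K$, where $c_0\le1/20$ is a sufficiently small constant. Let $X_b$ be the fraction of rounds in which arm $b$ holds exactly one player. For every $H$ as in Section 4,

$$\sum_{b\notin H}\mathbb E_PX_b\ge m-k-2R/T\ge2K/5.$$

So at least $K/4$ arms outside $H$ have $\mathbb E_PX_b\ge1/10$. By Lemma 5, at most $K/16$ of them are not quiet. By Lemma 6, at most $K/16$ quiet arms have divergence above a suitable constant $C_0$.

For each of the remaining arms, of which there are at least $K/8$, apply data processing to a coin of bias $X_b$. This gives

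$$C_0\ge\frac1{10}\log\frac1{\mathbb E_{P_b}X_b}-\log2.$$

Hence the average of $\mathbb E_{P_b}X_b$ over $b\notin H$ is at least a constant $c>0$.

Now choose a uniform $k$-set $Z$ and a uniform $b\in Z$, and use the environment $\epsilon\mathbf 1_Z$. Given $H=Z\setminus\{b\}$, the arm $b$ is uniform outside $H$. By (1),

$$2R\ge\epsilon\,\mathbb E\mathsf V=\epsilon kT\,\mathbb EX_b\ge c\,\epsilon kT.$$

We have shown that, for every $\epsilon\in(0,1/4]$,

$$R\ge c\min\Big\{\epsilon kT,\ \frac K{1+\Lambda\epsilon^2T}\Big\}.$$

Take $\epsilon=\min\{1/4,(K/(k\Lambda T^2))^{1/3}\}$. $\square$

## 6 Promoting arms

From now on $k=1$ and rewards are positive. Label the players $1,\dots,K-1$, and call arm $a$ the *home* of player $a$. The *cost* of a round is its uncollected reward. It is at most one plus the number of colliding players. With $x_a(t)=\sum_{u\le t}r_u(a)$, regret is the expected total cost minus $\min_ax_a(T)$.

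A player sends a bit to a player who is at home by visiting that arm for one and staying at home for zero. A *word* has $O(\Lambda)$ bits and starts with a one. Sending nothing causes no collision.

We use the following result for small sets of arms.

**Theorem A** ([Gan26, Theorem 1]). *For $2\le m'<K'$ and $T\ge1$, some strategy for $m'$ players and $K'$ arms, with a fixed table and private randomness, has regret at most $CK'^{5/2}\sqrt T\log^2(2K'm'(T+1))$ on every matrix in $[0,1]^{T\times K'}$.*

Until Section 7.3, assume that $T\ge K^2$ and that the players share a random string independent of the rewards. There are $T$ *work rounds*, divided into periods of length $L=\tilde O(\sqrt T)$, with $L$ fixed below. Messages are sent in intermissions between periods, and time indices count only work rounds. "With high probability" means except with probability $C(KT)^{-2}$.

### 6.1 Slots and panels

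With sufficiently large constants, set

$$\alpha=\frac1{16\Lambda},\quad q=\log_2T+2,\quad n=\lceil q/\alpha\rceil,\quad J=\lceil C\Lambda^3\rceil,\quad I=\lceil C\Lambda\rceil.$$

Level $j$ has $K_j=2^{\lceil\log_2K\rceil-j}$ *slots*. The top level $\ell\le2\Lambda$ is the first with $K_\ell\le C_1\Lambda^9$. If $\ell=0$, Theorem A already proves Theorem 2, so assume $\ell\ge1$. Put $p=In\ell=O(\Lambda^4)$. We choose $C_1$ large enough that

$$Ip^2/K_{\ell-1}\le1/10.\tag{7}$$

Arms $K-2,K-1,K$ are *permanent*. Every other arm starts in its own slot of level zero. At the end of a period, an arm below the top may be promoted to the next unused slot one level higher. A slot thus hosts at most one *stay*, consisting of an arm and a time interval $(s,t]$. If a level runs out of slots, the process stops.

A *panel of level $j<\ell$* lists $n$ independent uniform slots from each of the levels $0,\dots,j$. The panel of level $-1$ is empty.

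For any list $P$ of slots, a *$P$-path* selects in each round either a currently occupied slot of $P$ or a dummy. A slot costs the reward of its arm, and the dummy costs one. The selection may change only at endpoints of stays in $P$. Let $V_P(t)$ be the least cost of a $P$-path through round $t$. Enlarging $P$ cannot increase $V_P$, and $V_P(t+1)\le V_P(t)+1$.

**Promotion rule.** Each slot of level $j<\ell$ has $J$ independent panels of level $j$. At the end $t$ of each period of its stay, its occupant $a$ estimates $V_P(t)-x_a(t)$ for each of these panels. It is promoted if more than a fraction $(4j+3)\alpha$ of the estimates exceed $(4j+2)L$.

### 6.2 Estimates

Join each slot by one edge to every entry of its panels, discarding loops. A slot lists at most $Jn\ell$ entries, and it is listed at most $2Jn$ times in expectation. By a Chernoff bound, all degrees are below $D=\lceil10Jn\Lambda\rceil$ with high probability. At each slot, give the incident edges distinct *ports* in $\{1,\dots,D-1\}$.

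In each work round, each slot below the top is independently *busy* with probability $\beta=1/(2p)$. A busy slot picks a uniform port in $\{0,\dots,D-1\}$. These choices come from the shared string. If both ends of an edge pick it and both are occupied, their home players swap arms for that round. Every other player in a busy slot stays at home.

Player $a$ estimates $x_a(t)$ by $\hat x_a(t)$, using the rounds with port zero and weight $D/\beta$. It estimates the sums of an arm in its panels from the swaps along the corresponding edge, with weight $(D/\beta)^2$. By Azuma's inequality, with high probability all these estimates, on all intervals, have error at most

$$E=C(D/\beta)^2\sqrt{T\Lambda}.$$

For each panel $P$ of a slot, certain *records* are kept. At each endpoint $u$ of a stay in $P$, and at the time $u$ when the slot itself is filled, we record $\hat x_a(u)$ for every stay $(a,(s,t])$ in $P$ with $s\le u\le t$. Section 7.1 delivers these records to the slot's occupant.

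The endpoints divide time into at most $2n\ell+1$ segments, and $V_P$ is the sum of the least available costs on these segments. The records and swaps give every segment cost within $3E$. Hence the estimates in the promotion rule have error at most

$$L=\lceil10n\ell E\rceil=\tilde O(\sqrt T).$$

Given the stays, let $G_j(a,t,\gamma)$ be the probability that a fresh panel $P$ of level $j$ has $V_P(t)>x_a(t)+\gamma$.

**Lemma 7 (Accuracy of the tests).** *With high probability, every test of an arm $a$ at level $j$ and time $t$ satisfies*

$$\begin{aligned}\text{not promoted}&\implies G_j(a,t,(4j+3)L)\le(4j+4)\alpha,\\ \text{promoted}&\implies G_j(a,t,(4j+1)L)>(4j+2)\alpha.\end{aligned}$$

*Proof.* Fix a slot $\tau$. Consider the modified process in which $\tau$ has no panels and its occupant is never promoted. This process is independent of the panels of $\tau$.

The numbering of ports does not affect the law of the original process, so number the edges created by $\tau$ last. No other slot uses the samples from those edges. When the degree bound holds, the two processes run with the same coins therefore have the same stays up to the promotion from $\tau$.

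Apply Hoeffding's inequality to the $J$ panels, conditional on the modified process. For each of the two thresholds, the empirical fraction differs from $G_j$ by more than $\alpha$ with probability at most $2e^{-2J\alpha^2}$. Take a union bound over slots and times, and allow for the estimation error $L$. $\square$

### 6.3 Few arms are promoted

The next lemma is deterministic.

**Lemma 8 (Doubling).** *Let $Q$ be a list of slots, let $\gamma\ge0$, and let $\tau_0,\dots,\tau_n$ be slots. Let $P_i$ consist of $Q$ and all $\tau_h$ with $h\ne i$. Call $i$ exceptional if $\tau_i$ has a stay $(a_i,(s_i,t_i])$ with*

$$V_Q(s_i)\le x_{a_i}(s_i)+\gamma,\qquad V_{P_i}(t_i)\ge x_{a_i}(t_i)+\gamma+1.$$

*Then at most $q$ indices are exceptional.*

*Proof.* Renumber the exceptional indices as $1,\dots,N$ so that $t_1\le\dots\le t_N$, and put $t_0=0$. Let $\Pi_i$ be an optimal $Q$-path through $s_i$, followed by $\tau_i$ through $t_i$. Let $z_i(t)$ be its cumulative cost. The hypotheses give

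$$V_{P_i}(t_i)\ge z_i(t_i)+1.\tag{8}$$

Let $v_i$ be the cost of following $\Pi_h$ on $(t_{h-1},t_h]$ for $h=1,\dots,i$. For $0\le i<N$, put

$$d_i=\min_{h>i}\big(z_h(t_i)-v_i\big).$$

Thus $d_0=0$.

Fix $h>i\ge1$. Follow the concatenated path through $t_{i-1}$, and then follow $\Pi_h$ through $t_i$. This is a $P_i$-path, since it uses only $Q$ and the stays with indices other than $i$, and changes only at their endpoints. By (8),

$$z_h(t_i)\ge z_i(t_i)+1+z_h(t_{i-1})-v_{i-1}\ge z_i(t_i)+1+d_{i-1}.$$

Also,

$$v_i=v_{i-1}+z_i(t_i)-z_i(t_{i-1})\le z_i(t_i)-d_{i-1}.$$

Hence $d_i\ge2d_{i-1}+1$. Since $d_{N-1}\le T$, we get $2^{N-1}\le T+1$, and so $N\le q$. $\square$

**Proposition 9 (Promotion invariant).** *On the event of Lemma 7, no level runs out of slots. If arm $a$ has the stay $(s,s']$ at level $j<\ell$, then*

$$G_j(a,t,4(j+1)L)\le4(j+1)\alpha\le1/2\qquad(s\le t\le s').\tag{9}$$

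*Proof.* We first prove (9), up to any stop, by induction on $j$. At entry,

$$G_{j-1}(a,s,4jL)\le4j\alpha.\tag{10}$$

For $j=0$ this holds because $s=0$. Otherwise it is (9) at the preceding level.

Every $t\in[s,s']$ comes at most $L$ rounds after the entry or after a test without promotion. At that earlier time, (10) or Lemma 7 gives the bound $(4j+4)\alpha$ with threshold $(4j+3)L$. Since $V_P-x_a$ grows by at most one per round, (9) follows.

Suppose that at some time more than $K_{j+1}=K_j/2$ slots of level $j$ have requested promotion. End all current stays at the first such time, and regard the stays as fixed. Draw a panel $Q$ of level $j-1$ and independent uniform slots $\tau_0,\dots,\tau_n$ of level $j$. Apply Lemma 8 with $\gamma=4jL$.

Given $\tau_i$, the list $P_i$ is a fresh panel of level $j$. If $\tau_i$ requested promotion, Lemma 7 and (10) show that $i$ is exceptional with probability more than $(4j+2)\alpha-4j\alpha=2\alpha$. The expected number of exceptional indices therefore exceeds $(n+1)\alpha>q$. This contradicts Lemma 8. $\square$

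## 7 Proof of the adversarial upper bound

### 7.1 Communication

**Lemma 10 (Cost of intermissions).** *If the degree bound holds, promotions and records can be maintained with intermissions of fixed length $\tilde O(1)$ and total cost $\tilde O(K+\sqrt T)$. The same holds if the occupants of a further $\tilde O(1)$ specified slots, and the permanent players, must be told all stay endpoints in those slots.*

*Proof.* A *batch* is a set of words in which each player sends at most one and receives at most one. Reserve a window for each position $h$ of the binary labels and each bit $v$. In that window, players whose $h$th bit is $1-v$ listen at home. A sender transmits if its label first differs from its addressee's at position $h$ and has bit $v$ there. A batch takes $O(\Lambda^2)$ rounds and causes $O(\Lambda)$ collisions per word. Receivers need not know their senders in advance.

There are fewer than $4K$ slots. Give each a fixed player as its *clerk*, with $O(1)$ slots per player. Call two slots neighbors if both belong to the set formed by one slot and its panels, or if both are specified. Treat the permanent players as occupants of specified slots. Each slot has $\tilde O(1)$ neighbors. An intermission, including one at time zero, has four steps.

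1. Promoted players notify their clerks.
2. The clerks of each level number the requests by one pass up and down a fixed balanced binary tree. Its root remembers how many slots of the next level are used. Subtrees without requests stay silent. Each promoted player is told its new slot and reports to the new clerk.
3. Every clerk whose slot was filled or vacated notifies its neighbors. These clerks and their neighbors obtain $\hat x_a$ from their current or departing occupants, and forward the values to their own neighbors.
4. Clerks pass the new records and occupancies to their occupants. A new occupant also receives the old ones.

Each step splits into $\tilde O(1)$ batches on a fixed timetable. For traffic between clerks, use an edge coloring of their fixed graph. For traffic with occupants, separate the levels and the $O(1)$ slots of each clerk. Each stay causes $\tilde O(1)$ words, and there are at most $1+T/L$ intermissions. $\square$

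### 7.2 Choosing the empty arm

Draw $I$ *classes*, each consisting of $I$ independent panels of level $\ell-1$. They are independent of the promotion process, and each has at most $p$ slots. A work round belongs to the first class with no busy slot, if there is one.

The *pool* of a class consists of the permanent arms, the arms at level $\ell$, and the current occupants of the class's slots. It has $\tilde O(1)$ arms and one fewer home player. In the rounds of that class, these players run the strategy of Theorem A on the pool. They restart it with fresh private coins at every stay endpoint in the class or at level $\ell$. Lemma 10 keeps them informed of the pool and of these times.

All other players swap as in Section 6.2 or stay at home. No arm of the pool in use is in a busy slot. Pool play and estimation therefore never interfere.

**Lemma 11 (Cost of work rounds).** *The expected cost of the work rounds is at most $\min_ax_a(T)+\tilde O(\sqrt T)$.*

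*Proof.* *Almost every round has a class.* By (7), each class meets the earlier classes with conditional probability at most $1/10$. With high probability, at least $I/2$ classes are pairwise disjoint. In a given round, each of them independently has no busy slot with probability at least $1-\beta p=1/2$. So the round has no class with probability at most $2^{-I/2}$, in which case it costs at most one.

*Each class contains a good path.* Let $b$ minimize $x_b(T)$. If $b$ is permanent, use the constant path $b$. Otherwise let $t^*$ be the time at which $b$ reaches level $\ell$, or $T$ if it never does. By (9) and monotonicity,

$$G_{\ell-1}(b,t^*,4\ell L)\le1/2.$$

With high probability, every class thus contains a panel with $V_P(t^*)\le x_b(t^*)+4\ell L$. Follow its optimal path through $t^*$, and then follow $b$. This path costs at most $x_b(T)+4\ell L$. It uses only pool arms and the dummy, and it changes only at restarts.

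*The pools compete with these paths.* Given the shared string and the rewards, the pools, restart times, and classes of all rounds are fixed. Each run of Theorem A therefore faces an oblivious matrix, which we pad with zeros to length $T$. Its expected cost exceeds that of any pool arm, or of the dummy, on its own rounds by at most $\tilde O(\sqrt T)$. There are $\tilde O(1)$ runs.

Given the classes, rounds belong to class $h$ independently with a probability $\lambda_h$, where $\sum_h\lambda_h\le1$. By Hoeffding's inequality, with high probability,

$$\sum_{t\in W\text{ of class }h}r_t(a)\le\lambda_h\sum_{t\in W}r_t(a)+C\sqrt{T\Lambda}$$

for all intervals $W$, all classes $h$, and all arms $a$, including the dummy. Apply this to the $\tilde O(1)$ segments of each good path, and sum over classes. The expected cost is at most $x_b(T)+4\ell L+\tilde O(\sqrt T)$.

The failure events contribute $O(1)$, since the cost is always at most $KT$. $\square$

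### 7.3 Removing the shared string

*Proof of Theorem 2.* Appending a round with all rewards equal to one cannot decrease regret. A strategy can therefore be truncated to a shorter horizon without loss. In particular, for $T<K^2$ we use the strategy for horizon $K^2$.

For $T\ge K^2$, Lemmas 10 and 11 give regret $\tilde O(\sqrt T)$ with a shared string. Omitting intermissions from $x_a$ only makes the benchmark harder.

Let the players round their observations up to multiples of $1/T$. The true regret exceeds the regret on the rounded matrix by at most $K$, and there are at most $T^{KT}$ rounded matrices. For each matrix, the expected regret given the string lies in $[-KT,KT]$.

Sample $(KT)^4$ strings. By Hoeffding's inequality and a union bound, with positive probability their average regret exceeds its mean by at most one for every rounded matrix. Fix such a list as the public table. Player 1 privately draws a uniform index and sends it to each other player in turn, at cost $O(K\Lambda)$. The players use the selected string in the remaining rounds. $\square$

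## 8 The minimax rate for i.i.d. rewards

*Proof of Theorem 3.* *Lower bound.* In the environment $\mu=0$, the expected cost is at least $3T/4$, whereas $\mathbb E\min\{x_1(T),x_2(T)\}\le3T/4-c\sqrt T$. Thus $R^{\rm iid}\ge c\sqrt T$. This suffices for $T\ge K^2$. For $T\le K^2$ we have $\sqrt T\le(KT)^{1/3}\le K$, and Theorem 1 applies.

*The strategy.* A fixed assignment has regret at most $T$, which settles the case $K>T^2$. Otherwise put

$$g=1+\lceil(K^2/T)^{1/3}\rceil,\qquad s=\lceil K/g\rceil.$$

Then $g+s\le C(KT)^{1/3}$ and $\sqrt{gT}\le C(\sqrt T+(KT)^{1/3})$.

Divide the arms into $s$ groups of size at most $g$. Add a fictitious player in a group of size at least two, so that each arm has one player. Within each group, the players are scheduled to rotate cyclically. One real player in each group is its *scout*.

Phase $j=0,1,\dots$ has two halves of $g2^j$ rounds, and two candidate arms $h_1,h_2$, initially arms 1 and 2. In half $l$, the player scheduled on $h_l$ takes the fictitious player's arm instead. This leaves $h_l$ empty and causes no collision. If $h_1\ne h_2$, each scout obtains at least $2^j$ fresh samples of every arm in its group. It averages the first $2^j$ and rounds to a multiple of $1/T$. Except with probability $1/T$, all these estimates have error at most $w_j=C\sqrt{\Lambda/2^j}$.

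After the phase, each scout sends its lowest two estimates, with their arms, to a fixed scout. That scout takes the lowest two overall as the new candidates. If their estimates differ by more than $2w_j$, it instead sets both candidates to the lower arm for all remaining phases. It announces the candidates to the scouts. The at most two scouts whose groups contain a candidate inform their groups, while the other groups hear silence. On a fixed timetable, this takes $O((s+g)\Lambda)$ rounds and collisions.

*Regret.* Suppose that the estimates are accurate. A final choice then has the least mean. Otherwise both candidates of phase $j+1$ have means within $4w_j$ of the least mean. The expected cost in excess of $T$ times the least mean is therefore at most

$$C(s+g)\Lambda^2+C\sum_{j:\,g2^j\le T}g2^jw_j\le C(s+g)\Lambda^2+C\sqrt{gT\Lambda}.$$

Inaccurate estimates add $O(1)$. Replacing $T$ times the least mean by $\mathbb E\min_ax_a(T)$ adds $O(\sqrt{T\Lambda})$. $\square$
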